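# A short proof of asymptotic normality for a mean vector test with high dimensional dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayyala, Park and Roy proposed a mean vector test for an $M$-dependent stationary Gaussian process whose dimension and order grow with the sample size. The existing proof of their main theorem uses a two dimensional blocking scheme and a martingale central limit theorem. We give a short, self-contained proof that uses neither. The leading term of the statistic is exactly a sum of independent variables, and the bias correction is controlled by diagonal dominance and the Cauchy–Schwarz inequality. Under the original assumptions, the argument gives a necessary and sufficient condition for asymptotic normality. This proves the theorem in full, in the corrected form stated by Cho, Lim, Ayyala, Park and Roy. It also shows that the 2014 statement is true for bounded $M$ and can fail for unbounded $M$.

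*MSC subject classifications:* Primary 62H15; secondary 60F05, 62M10.

*Keywords and phrases:* High dimension, asymptotic normality, Gaussian quadratic form, dependent data, mean vector testing.

## 1. Introduction

Measurements in imaging, genomics and finance often involve as many variables as observations, and they are often recorded over time. A test for the mean of such data must allow for serial dependence and cannot invert the sample covariance matrix.

Given $p$-dimensional observations $X_1,\dots,X_n$ with common mean $\mu$, the one sample problem is

$$H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\ne0. \tag{1}$$

With two independent series having means $\mu^{(1)}$ and $\mu^{(2)}$, it becomes

$$H_0:\mu^{(1)}=\mu^{(2)}\qquad\text{versus}\qquad H_A:\mu^{(1)}\ne\mu^{(2)}. \tag{2}$$

For independent observations, Bai and Saranadasa [2] and Chen and Qin [3] built tests from unbiased estimators of the squared distance between the means. Ayyala, Park and Roy [1] carried the construction of [2] over to $M$-dependent Gaussian processes. Other statistics, for other dependence models, were studied in [8, 10]. Hu, Wang and Feng [5] treated linear processes, and used the main theorem of [1] in the Gaussian step of their proof.

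That theorem [1, Theorem 3.1] asserts that the standardized statistic is asymptotically normal under $H_0$. Its original proof cuts the array of inner products $X_t'X_s$ into blocks and treats the block sums as independent. Cho et al. [4] pointed out that they are only uncorrelated. They restated the theorem with an additional factor $(M+1)^{-4}$ in its trace condition, and repaired the proof by the martingale method of [3]. Theirs is the simplest proof we know of in the literature. It keeps the blocks, verifies a conditional variance condition and a conditional Lindeberg condition, and compares the covariance of a block mean with that of the full mean. It also takes three results from [1]: the negligibility of the gaps between blocks, the negligibility of the error in the bias correction, and an expansion of the variance.

In this paper we do not divide the time axis at all. The sample mean is Gaussian, so in the eigenbasis of its covariance matrix its squared norm is a sum of independent terms. The whole theorem, including the variance expansion, then reduces to one second moment bound, which we prove with an explicit constant. No result of [1] or [4] is assumed.

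The ingredients are not new. The weighted chi-square representation and the criterion for its asymptotic normality are classical; Xu, Zhang and Wu [9, Section 2] use both for independent observations. From [1] we keep the separation of the leading term from the bias correction, the view of the latter as a quadratic form, and the trace inequality (A.2). Our contribution is the reduction just described, a short proof of the remaining bound, and the resulting exact range of validity of the theorem.

Section 2 describes the model and the statistic, and Section 3 states the results. Section 4 covers two samples. Section 5 shows by an example that the factor $(M+1)^{-4}$ cannot be dropped, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. One sample case

For each $n$, let $\{X_t\}$ be an $M$-dependent stationary Gaussian process in $\mathbb R^p$ with mean $\mu$. Put $Y_t=X_t-\mu$ and $\Gamma(h)=E(Y_tY_{t+h}')$, so that $\Gamma(-h)=\Gamma(h)'$ and $\Gamma(h)=0$ for $|h|>M$. We write $m=M+1$. For matrices, $\langle A,B\rangle=\operatorname{tr}(AB')$ and $\|A\|^2=\langle A,A\rangle$. The growth conditions of [1] are

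$$p=O(n),\qquad M=O(n^{1/8}). \tag{3}$$

Define

$$\Omega_n=n\operatorname{Cov}(\overline X_n)=\sum_{h=-M}^{M}\Big(1-\frac{|h|}{n}\Big)\Gamma(h),\qquad \sigma_n^2=2\operatorname{tr}(\Omega_n^2), \tag{4}$$

and assume $\Omega_n\neq0$. Dependence among the variates is measured by

$$\delta_n=\max_{|h_1|,\dots,|h_4|\le M}\frac{\big|\operatorname{tr}\big(\Gamma(h_1)\Gamma(h_2)\Gamma(h_3)\Gamma(h_4)\big)\big|}{\operatorname{tr}^2(\Omega_n^2)}.$$

The trace condition in the 2014 preprint of [1] is

$$\delta_n\to0, \tag{5}$$

while the corrected statement [4, Theorem 2.1] assumes

$$(M+1)^4\delta_n\to0. \tag{6}$$

The two conditions agree when $M$ is bounded.

We now recall the statistic. Since $E(\overline X_n'\overline X_n)=\mu'\mu+n^{-1}\operatorname{tr}(\Omega_n)$, an unbiased estimator of $\operatorname{tr}(\Omega_n)$ is needed. For $0\le h\le M$ let

$$\gamma_h=\operatorname{tr}\Gamma(h),\qquad \widehat\gamma_h=\frac1n\sum_{t=1}^{n-h}(X_t-\overline X_n)'(X_{t+h}-\overline X_n).$$

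Then $\operatorname{tr}(\Omega_n)=b'\gamma$, where $b_0=1$ and $b_h=2(1-h/n)$ for $1\le h\le M$. Introduce the $n\times n$ matrices

$$G=(Y_t'Y_s)_{t,s},\qquad P=I-n^{-1}\mathbf 1\mathbf 1',\qquad S_k=\big(1\{|t-s|=k\}\big)_{t,s}.$$

We have $\widehat\gamma_h=n^{-1}\sum_{t=1}^{n-h}(PGP)_{t,t+h}$ and $E(G)=\sum_{k=0}^M\gamma_kS_k$. Hence $E(\widehat\gamma)=\Theta_n\gamma$, with

$$\Theta_n(h,k)=\frac1n\sum_{t=1}^{n-h}(PS_kP)_{t,t+h},\qquad 0\le h,k\le M. \tag{7}$$

Lemma A.1 shows that $\Theta_n$ is invertible when $n\ge10m$. Let $\beta$ solve $\Theta_n'\beta=b$. The unbiased estimator of $\operatorname{tr}(\Omega_n)$ and the statistic of [1] are

$$W_n=\beta'\widehat\gamma=b'\Theta_n^{-1}\widehat\gamma,\qquad \mathcal M_n=\overline X_n'\overline X_n-\frac{W_n}{n},\qquad \mathcal T_n=\frac{\mathcal M_n}{\sqrt{\operatorname{Var}(\mathcal M_n)}}.$$

The expanded formulas for $b$ and $\Theta_n$ in the preprint contain misprints. We have computed both from the identities that define them there, namely $\operatorname{tr}(\Omega_n)=b'\gamma$ and $E(\widehat\gamma)=\Theta_n\gamma$.

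## 3. Asymptotic properties of the test statistic

**Theorem 3.1.** *Suppose that (3) and (5) hold and that $\mu=0$. Then*

$$\operatorname{Var}(\mathcal M_n)=\frac{2}{n^2}\operatorname{tr}(\Omega_n^2)\,(1+o(1)),$$

*and $\mathcal T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if*

$$\operatorname{tr}(\Omega_n^4)=o\big(\operatorname{tr}^2(\Omega_n^2)\big). \tag{8}$$

*In particular, $\mathcal T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ whenever (6) holds, and hence whenever $M$ is bounded.*

**Proof:** Given in Appendix A.1. ∎

The last assertion is the theorem of [1] as corrected in [4]. The equivalence covers, in addition, every case in which the 2014 statement is true.

The proof compares $n\mathcal M_n$ with $n\overline X_n'\overline X_n-\operatorname{tr}(\Omega_n)$, whose distribution is known exactly. The difference is the estimation error of $W_n$, which the next result bounds.

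**Proposition 3.1.** *For any $\mu$, $p$ and $M$, and any $n\ge10m$,*

$$\operatorname{Var}(W_n)\le\frac{128\,m^3}{n}\max_{|h|\le M}\|\Gamma(h)\|^2\le\frac{64\,m^3\sqrt{p\,\delta_n}}{n}\;\sigma_n^2. \tag{9}$$

**Proof:** Given in Appendix A.2. ∎

**Remark.** The rates (3) serve only to ensure that $n\ge10m$ eventually and that the right side of (9) is $o(\sigma_n^2)$. Under (6) they can be replaced by $(M+1)\sqrt p=O(n)$. Indeed, the factor multiplying $\sigma_n^2$ equals $64(m\sqrt p/n)\sqrt{m^4\delta_n}$, which tends to zero. Also (6) implies (8), which forces $p\to\infty$ because $\operatorname{tr}^2(\Omega_n^2)\le p\operatorname{tr}(\Omega_n^4)$, and so $m=o(n)$. Thus the corrected theorem also holds for $p=O(n)$ with $M=O(n^{1/2})$, and for $p=O(n^2)$ with bounded $M$.

**Rejection rule and asymptotic power**

Suppose that $\widehat\sigma_n$ is a positive statistic with $\widehat\sigma_n/\sigma_n\to1$ in probability, and reject $H_0$ when $n\mathcal M_n>z_\alpha\widehat\sigma_n$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Constructing such an estimator is the subject of a separate theorem [1, Theorem 3.2], which we neither use nor reprove. Under (3), (5) and (8), the test has asymptotic level $\alpha$.

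The power follows as in [4, Section 4]. Since $W_n$ is translation invariant, a mean $\mu$ adds $n\mu'\mu+2n\mu'\overline Y_n$ to $n\mathcal M_n$. The random part is centered with variance $4n\mu'\Omega_n\mu$. If $n\mu'\Omega_n\mu=o(\sigma_n^2)$, Theorem 3.1 and Slutsky's theorem show that the power is

$$\Phi\left(-z_\alpha+\frac{n\mu'\mu}{\sqrt{2\operatorname{tr}(\Omega_n^2)}}\right)+o(1).$$

## 4. Two sample case

Consider two independent processes as in Section 2, marked by superscripts $g=1,2$. Their autocovariances may differ. As in [4], the sample sizes $n_1$ and $n_2$ are of the same order, and we put $n=\min(n_1,n_2)$. The numerator of the statistic for (2) is

$$\mathcal M_n^*=\big(\overline X^{(1)}-\overline X^{(2)}\big)'\big(\overline X^{(1)}-\overline X^{(2)}\big)-\frac{W^{(1)}_{n_1}}{n_1}-\frac{W^{(2)}_{n_2}}{n_2}.$$

Let $\Omega_n^*=\Omega^{(1)}_{n_1}+\Omega^{(2)}_{n_2}$ and $V_n=n_1^{-1}\Omega^{(1)}_{n_1}+n_2^{-1}\Omega^{(2)}_{n_2}$. Define $\delta_n^*$ like $\delta_n$, with $\Omega_n^*$ in the denominator and with each of the four factors allowed to come from either group.

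**Theorem 4.1.** *Suppose that (3) holds, $\delta_n^*\to0$ and $\mu^{(1)}=\mu^{(2)}$. Then $\operatorname{Var}(\mathcal M_n^*)=2\operatorname{tr}(V_n^2)(1+o(1))$, and*

$$\frac{\mathcal M_n^*}{\sqrt{\operatorname{Var}(\mathcal M_n^*)}}\xrightarrow{\mathcal D}\mathcal N(0,1)$$

*if and only if $\operatorname{tr}(V_n^4)=o(\operatorname{tr}^2(V_n^2))$. This condition holds when $(M+1)^4\delta_n^*\to0$.*

**Proof:** Given in Appendix A.3. ∎

## 5. An example

We show that (3) and (5) alone do not imply a normal limit. Take $p=n$ and $m=M+1=\lfloor n^{1/8}\rfloor$. With independent standard normal variables $\varepsilon_{t,j}$, set

$$X_{t,1}=\frac1m\sum_{h=0}^{M}\varepsilon_{t-h,1},\qquad X_{t,j}=\frac{\varepsilon_{t,j}}{\sqrt n}\quad(2\le j\le p).$$

For $|h|\le M$ the matrix $\Gamma(h)$ is diagonal. Its first diagonal entry is $(m-|h|)/m^2$, and the others are $n^{-1}1\{h=0\}$. The first entries sum to one over $h$, so

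$$\Omega_n=\operatorname{diag}(\omega_n,n^{-1},\dots,n^{-1}),\qquad 1-M/n\le\omega_n\le1.$$

Therefore $\operatorname{tr}(\Omega_n^2)\to1$, $\operatorname{tr}(\Omega_n^4)\to1$ and

$$\delta_n=\frac{m^{-4}+(n-1)n^{-4}}{\operatorname{tr}^2(\Omega_n^2)}=m^{-4}(1+o(1)).$$

Conditions (3) and (5) hold, but (8) fails. In the representation (A.1) below, the first weight tends to $1/\sqrt2$ and the sum of the squares of the others tends to zero. Hence

$$\mathcal T_n\xrightarrow{\mathcal D}\frac{\chi_1^2-1}{\sqrt2}.$$

The 2014 statement is thus false as written. Since $(M+1)^4\delta_n\to1$ here, condition (6) cannot even be relaxed to $(M+1)^4\delta_n=O(1)$.

## 6. Conclusion

In the Gaussian model of [1], serial dependence affects the leading term of the statistic only through the eigenvalues of $\Omega_n$. No limit theorem for dependent variables is therefore needed. One bound on the bias correction gives the asymptotic variance, the exact condition for a normal limit, and the two sample result. The argument relies on the Gaussian assumption of the original theorem, and other distributions would require a further approximation step.

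## Appendix A

We use two standard facts.

- *Isserlis' formula* [6]. For centered jointly Gaussian variables,
$$\operatorname{Cov}(U_1U_2,U_3U_4)=E(U_1U_3)E(U_2U_4)+E(U_1U_4)E(U_2U_3).$$
- *Lyapunov's theorem.* Suppose that for each $n$ the variables $U_{nj}$ are independent and centered, with $\sum_jE(U_{nj}^2)=1$. If $\sum_jE(U_{nj}^4)\to0$, then $\sum_jU_{nj}\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Two lemmas prepare the proof of Proposition 3.1. The first is the usual bound for a diagonally dominant system (compare [7]).

**Lemma A.1.** *If $n\ge10m$, then $\Theta_n$ is invertible and $\max_h|\beta_h|\le4$.*

**Proof:** An entry of $PS_kP$ is the corresponding entry of $S_k$, minus a row mean, minus a column mean, plus the overall mean. Each row and column of $S_k$ contains at most two ones, so these three means lie in $[0,2/n]$. By (7),

$$\Big|\Theta_n(h,k)-\Big(1-\frac hn\Big)1\{h=k\}\Big|\le\frac4n.$$

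Every column of $\Theta_n-I$ thus has absolute sum at most $5m/n\le1/2$. It follows that $|\Theta_n'x|_\infty\ge|x|_\infty/2$ for all $x$, where $|\cdot|_\infty$ is the maximum norm. So $\Theta_n$ is invertible and $|\beta|_\infty\le2|b|_\infty\le4$. ∎

**Lemma A.2.** *For every real $n\times n$ matrix $Q=(q_{t,s})$,*

$$\operatorname{Var}\langle Q,G\rangle\le8m^2\,\|Q\|^2\max_{|h|\le M}\|\Gamma(h)\|^2.$$

**Proof:** Summing Isserlis' formula over the coordinates gives

$$\operatorname{Cov}(Y_t'Y_s,Y_u'Y_v)=\langle\Gamma(u-t),\Gamma(v-s)\rangle+\langle\Gamma(v-t),\Gamma(u-s)\rangle.$$

Multiply by $q_{t,s}q_{u,v}$ and sum, setting $q_{t,s}=0$ outside $\{1,\dots,n\}^2$:

$$\operatorname{Var}\langle Q,G\rangle=\sum_{|h|,|k|\le M}\langle\Gamma(h),\Gamma(k)\rangle\sum_{t,s}q_{t,s}\,(q_{t+h,s+k}+q_{s+k,t+h}).$$

By Cauchy–Schwarz, the inner sum is at most $2\|Q\|^2$ in absolute value, and $|\langle\Gamma(h),\Gamma(k)\rangle|\le\|\Gamma(h)\|\,\|\Gamma(k)\|$. There are at most $4m^2$ pairs $(h,k)$. ∎

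### A.1. Proof of Theorem 3.1

Write

$$\frac{n\mathcal M_n}{\sigma_n}=\frac{n\overline X_n'\overline X_n-\operatorname{tr}(\Omega_n)}{\sigma_n}-\frac{W_n-\operatorname{tr}(\Omega_n)}{\sigma_n}=:L_n-R_n.$$

Both terms are centered. Let $\lambda_j$ be the positive eigenvalues of $\Omega_n$. The vector $\sqrt n\,\overline X_n$ has distribution $\mathcal N(0,\Omega_n)$, and expanding it in an orthonormal eigenbasis gives

$$L_n=\sum_jw_j(Z_j^2-1),\qquad w_j=\frac{\lambda_j}{\sigma_n},\qquad \sum_jw_j^2=\frac12, \tag{A.1}$$

where the $Z_j$ are independent standard normal variables. In particular $E(L_n^2)=1$. By Proposition 3.1, (3) and (5),

$$E(R_n^2)\le\frac{64\,m^3\sqrt{p\,\delta_n}}{n}=o\big(n^{3/8+1/2-1}\big)\to0.$$

The triangle inequality in $L^2$ now gives $\operatorname{Var}(n\mathcal M_n/\sigma_n)\to1$, which is the variance formula. Consequently $\mathcal T_n-L_n\to0$ in $L^2$, and $\mathcal T_n$ and $L_n$ have the same limits in distribution.

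*Sufficiency.* Since $E(Z_j^2-1)^4=60$, the fourth moments of the summands in (A.1) add up to

$$60\sum_jw_j^4=15\,\frac{\operatorname{tr}(\Omega_n^4)}{\operatorname{tr}^2(\Omega_n^2)}.$$

Under (8), Lyapunov's theorem gives $L_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. Expanding the fourth power of the sum in (4) shows that $\operatorname{tr}(\Omega_n^4)\le(2M+1)^4\delta_n\operatorname{tr}^2(\Omega_n^2)$, so (6) implies (8).

*Necessity.* If $L_n\xrightarrow{\mathcal D}\mathcal N(0,1)$, then

$$\prod_j(1+4w_j^2)^{-1/4}=\big|E(e^{iL_n})\big|\to e^{-1/2}.$$

As $\sum_j4w_j^2=2$, this says that $\sum_jf(4w_j^2)\to0$, where $f(x)=x-\log(1+x)$. The function $f$ vanishes at zero and is strictly increasing on $[0,\infty)$, so $\max_jw_j\to0$. Hence $\sum_jw_j^4\le\frac12\max_jw_j^2\to0$, which is (8). ∎

### A.2. Proof of Proposition 3.1

Let $B$ be the $n\times n$ matrix with $B_{t,t+h}=\beta_h$ for $0\le h\le M$ and $1\le t\le n-h$, and with zeros elsewhere. Then

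$$W_n=n^{-1}\langle B,PGP\rangle=\langle Q,G\rangle,\qquad Q=n^{-1}PBP.$$

The matrix $B$ has at most $nm$ nonzero entries, each at most $4$ in absolute value by Lemma A.1. Since $P$ is an orthogonal projection, $\|Q\|^2\le n^{-2}\|B\|^2\le16m/n$. Lemma A.2 now gives the first inequality in (9).

For the second, apply Cauchy–Schwarz to the $p$ eigenvalues of the symmetric matrix $\Gamma(h)\Gamma(-h)$:

$$\|\Gamma(h)\|^2=\operatorname{tr}\big(\Gamma(h)\Gamma(-h)\big)\le\sqrt{p\operatorname{tr}\big(\Gamma(h)\Gamma(-h)\Gamma(h)\Gamma(-h)\big)}. \tag{A.2}$$

The right side is at most $\sqrt{p\,\delta_n}\operatorname{tr}(\Omega_n^2)=\sqrt{p\,\delta_n}\,\sigma_n^2/2$. ∎

### A.3. Proof of Theorem 4.1

In the positive semidefinite order, $\Omega_n^*/\max(n_1,n_2)\le V_n\le\Omega_n^*/n$. The ordered eigenvalues satisfy the same inequalities. Hence $\operatorname{tr}(V_n^k)$ and $n^{-k}\operatorname{tr}((\Omega_n^*)^k)$ are of the same order for $k=2,4$. The first inequality in (9) and (A.2), applied to group $g$, give

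$$\operatorname{Var}\big(W^{(g)}_{n_g}/n_g\big)\le\frac{128\,m^3\sqrt{p\,\delta_n^*}}{n^3}\operatorname{tr}\big((\Omega_n^*)^2\big)=o\big(\operatorname{tr}(V_n^2)\big).$$

The vector $D=\overline X^{(1)}-\overline X^{(2)}$ has distribution $\mathcal N(0,V_n)$, and $\mathcal M_n^*$ differs from $D'D-\operatorname{tr}(V_n)$ by a centered variable of variance $o(\operatorname{tr}(V_n^2))$. The argument of Appendix A.1, with the eigenvalues of $V_n$ in (A.1) and $2\operatorname{tr}(V_n^2)$ in place of $\sigma_n^2$, gives the variance formula and the equivalence. The last assertion follows from $\operatorname{tr}((\Omega_n^*)^4)\le(4M+2)^4\delta_n^*\operatorname{tr}^2((\Omega_n^*)^2)$. ∎

## References

[1] Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. *J. Multivariate Anal.* **153**, 136–155. Preprint arXiv:1411.3390 (2014), to which our statements refer.

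[2] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311–329.

[3] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

[4] Cho, S., Lim, J., Ayyala, D. N., Park, J. and Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.

[5] Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

[6] Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* **12**, 134–139.

[7] Varah, J. M. (1975). A lower bound for the smallest singular value of a matrix. *Linear Algebra Appl.* **11**, 3–5.

[8] Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* **48**, 2728–2758.

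[9] Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

[10] Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* **35**, 171–201.
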